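# A Short Proof that Approximate Full Conformal Prediction Is Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conformal prediction (CP) refits a model for every training point and candidate label. Abad, Bhatt, Weller and Cherubin replace these refits with influence functions, and prove that the resulting scores are within $O(1/N)$ of the exact ones for $N$ training points. Their proof imports an error bound for the infinitesimal jackknife and assumes a conjectured inequality. We give a self-contained proof that uses neither. The stated bound follows from one strong convexity inequality. Its sharp, second-order form needs one more step: the exact and approximate scores are two values of a single scalar function, whose gradient is small. The constants are explicit and valid for every $N$. We also show that the conjectured inequality is false in general.

## 1 Introduction

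Conformal prediction (CP) turns a learning algorithm into a set predictor with a prescribed error rate (Vovk et al. 2005). Its "full" version needs no held-out data, but it may refit the model $N+1$ times to test a single label. Abad et al. (2023) proposed *approximate full CP* (ACP), which fits once and estimates the effect of each refit with influence functions. Their main result (their Theorem 1) bounds the distance between the ACP scores $\tilde\alpha_i$ and the full CP scores $\alpha_i$:

$$
|\tilde\alpha_i-\alpha_i|\le KC\,\frac{\max\{C_g,C_h\}^2}{N}. \tag{1}
$$

Here $K$ is the Lipschitz constant of the loss, and $C_g,C_h$ control its gradients and Hessians.

The original proof first approximates the refitted *parameters*, by two applications of a theorem of Giordano et al. (2019). It then passes to ACP's scores by assuming a conjecture (their Condition 1).

We work with the *score* throughout. Replacing one training point moves the model by $O(1/N)$, and this already implies (1). The mean value theorem, applied to one scalar function, then gives a second-order bound and a constant $C$ free of $K$. No error bound for the approximate parameters is proved or cited, and Condition 1 is dropped.

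## 2 Preliminaries

We recall the setting of Abad et al. and the scores to be compared.

### 2.1 Notation and full CP

Let $Z=(z_1,\dots,z_N)$ be the training set, and let $z_{N+1}=\hat z$ be a test object paired with a candidate label. Norms are Euclidean for vectors and operator norms for matrices.

**Underlying model.** Parameters range over a convex set $\Theta\subseteq\mathbb R^d$ with nonempty interior. As in Abad et al., the losses $\ell_j=\ell(z_j,\cdot)$ are convex, and the model $\theta_Z$ minimizes the empirical risk $R=\frac1N\sum_{j\le N}\ell_j$ over $\Theta$. Write $H_\theta=\nabla^2R(\theta)$ and $H=H_{\theta_Z}$.

**Nonconformity scores.** For $1\le i\le N+1$, the risk on $Z\cup\{\hat z\}\setminus\{z_i\}$ is

$$
R_i=R+\tfrac1N(\ell_{N+1}-\ell_i).
$$

Let $\theta_i$ minimize $R_i$ over $\Theta$. Full CP computes its p-value by ranking the scores $\alpha_i=\ell_i(\theta_i)$.

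### 2.2 Influence functions

The influence of $z_j$ on the model is $I_\theta(z_j)=-\frac1NH^{-1}\nabla\ell_j(\theta_Z)$. Its influence on the loss at $z_i$ is $I_\ell(z_i,z_j)=\nabla\ell_i(\theta_Z)^\top I_\theta(z_j)$. ACP's *direct* score, which appears in (1), is

$$
\begin{aligned}
\tilde\alpha_i&=\ell_i(\theta_Z)+I_\ell(z_i,\hat z)-I_\ell(z_i,z_i)\\
&=\ell_i(\theta_Z)-\tfrac1N\nabla\ell_i(\theta_Z)^\top H^{-1}\nabla(\ell_{N+1}-\ell_i)(\theta_Z).
\end{aligned}\tag{2}
$$

The *indirect* score is $\ell_i(\tilde\theta_i)$, where $\tilde\theta_i=\theta_Z+I_\theta(\hat z)-I_\theta(z_i)$. Condition 1 of Abad et al. asserts that $|\tilde\alpha_i-\alpha_i|\le|\ell_i(\tilde\theta_i)-\alpha_i|$.

## 3 Consistency of Approximate full Conformal Prediction

We explain the idea and state the results. Complete proofs are in Appendix A.

### 3.1 Approach

Fix $i$, put $v=H^{-1}\nabla\ell_i(\theta_Z)$, and consider

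$$
\phi(\theta)=\ell_i(\theta)-v^\top\nabla R_i(\theta).
$$

Suppose each risk has zero gradient at its minimizer. Then $\phi(\theta_i)$ is the full CP score, and $\phi(\theta_Z)$ is the ACP score (2). The two points are close by strong convexity. The choice of $v$ makes the leading terms of $\nabla\phi$ cancel between them. The error is therefore at most a small distance times a small slope.

This is the adjoint correction of numerical analysis (Pierce and Giles 2000), applied to the equation $\nabla R_i=0$.

### 3.2 Theoretical analysis

We use the hypotheses that Abad et al. take from Giordano et al. (2019).

**Assumption 1.** There are finite constants $\kappa,C_g,C_h,L_h$ and a radius $\Delta\in(0,\infty]$ such that, for all $\theta\in\Theta$:

1. each $\ell_j$ is twice continuously differentiable;
2. $H_\theta$ is invertible and $\|H_\theta^{-1}\|\le\kappa$;
3. $\sum_{j\le N+1}\|\nabla\ell_j(\theta)\|^2\le NC_g^2$ and $\sum_{j\le N+1}\|\nabla^2\ell_j(\theta)\|^2\le NC_h^2$;
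4. if $\|\theta-\theta_Z\|\le\Delta$, then $\sum_{j\le N}\|\nabla^2\ell_j(\theta)-\nabla^2\ell_j(\theta_Z)\|^2\le NL_h^2\|\theta-\theta_Z\|^2$.

Abad et al. write items 3 and 4 with a generic point $z$. We have spelled them out as sums over the sample, as in Giordano et al.; using operator norms only weakens them. Part (a) below uses neither item, so it does not depend on this reading.

Set

$$
M=\max\{C_g,C_h\},\qquad L=\max\{L_h,\,2C_h/\Delta\},
$$

$$
G=\max_j\sup_\Theta\|\nabla\ell_j\|,\qquad S=\max_j\sup_\Theta\|\nabla^2\ell_j\|.
$$

#### Consistency of the direct approximation

**Theorem 1 (Consistency of ACP).** *Let Assumption 1 hold and let the loss be $K$-Lipschitz. The following hold for every $N$ and every $i\le N+1$.*

*(a) We have $|\tilde\alpha_i-\alpha_i|\le4\kappa K^2/N$. That is, (1) holds with $C=4\kappa K/M^2$.*

*(b) If the minimizers are stationary, that is, $\nabla R(\theta_Z)=\nabla R_i(\theta_i)=0$, then*

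$$
|\tilde\alpha_i-\alpha_i|\le\frac{4\kappa^2G^2(2S+\kappa LG)}{N^2}\le KC\,\frac{M^2}{N},
\qquad C=4\kappa^2(2+\kappa L).
$$

The original statement lets $C$ depend on $N$. Consistency needs a constant that is uniform in $N$, and both of ours are uniform whenever the hypotheses are.

Part (a) is the theorem of Abad et al. with Condition 1 removed. It allows minimizers on the boundary of $\Theta$.

Part (b) gives the stronger conclusions that one would expect from the route through Giordano et al. The constant does not involve $K$, so individual gradients may grow with $N$. When $G$ and $S$ stay bounded, the error is $O(N^{-2})$. Stationarity is automatic for interior minimizers. The original proof needs it too, because Giordano et al. define their estimators as zeros of the gradient.

#### Consistency of the indirect approximation

Abad et al. note that their proof also covers the indirect score. We recover this as well.

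**Corollary 2.** *In either part of Theorem 1, suppose that $\tilde\theta_i\in\Theta$, so that the indirect score is defined. Then*

$$
|\ell_i(\tilde\theta_i)-\alpha_i|\le K(C+2\kappa^2)\frac{M^2}{N}.
$$

## 4 A synthetic example

One example shows that Condition 1 can fail and that Theorem 1(b) is sharp. Take labels $y\in\{0,1\}$, $\Theta=[-1,2]$, and $\ell((x,y),\theta)=\frac x2(\theta-y)^2$. For $1\le w\le\sqrt N$, let

$$
z_1=(w,0),\qquad z_2=\dots=z_N=(1,0),\qquad \hat z=(w,1).
$$

Assumption 1 holds with $\kappa=1$, $C_g^2=12$, $C_h^2=3$, $L_h=0$ and $\Delta=\infty$. Also $K=G=2w$ and $S=w$. Minimizing the quadratic risks gives $\theta_Z=0$ and $\theta_1=w/(N-1+w)=\tilde\theta_1$. Hence

$$
\tilde\alpha_1=0,\qquad \alpha_1=\ell_1(\tilde\theta_1)=\frac{w^3}{2(N-1+w)^2}\ge\frac{w^3}{8N^2}.
$$

**Direct and indirect scores.** The indirect score is exact and the direct score is not. So Condition 1 fails, and Theorem 1 covers cases that the original statement excludes.

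**Sharpness.** The first bound in Theorem 1(b) equals $32w^3/N^2$, which is within an absolute factor of the error. For $w=\sqrt N$ the error is at least $K/(16N)$, so the order $K/N$ of the second bound is also attained.

## 5 Related work

Giordano et al. (2019) bound the parameter error of the infinitesimal jackknife for general reweightings of estimating equations, without convexity. Abad et al. apply this bound to two deletions from $Z\cup\{\hat z\}$. That yields influences evaluated at the model fitted on $Z\cup\{\hat z\}$, which must still be compared with the influences at $\theta_Z$ that ACP computes. We treat the replacement of $z_i$ by $\hat z$ as one perturbation, so the intermediate model never appears.

The closest convex analyses we know are those of Wilson et al. (2020) and Koh et al. (2019), for deleting training points. Both compare the refit with a Newton step, and then compare the Newton step with the influence estimate. Wilson et al. obtain an $O(N^{-2})$ error for cross-validation in this way. Our proof has no Newton step, and it needs no inverse or lower bound for the Hessian of the refitted risk.

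Our first step is the classical stability argument for strongly convex risks (Bousquet and Elisseeff 2002). Ndiaye (2022), Lee and Zhang (2025), and Razafindrakoto et al. (2026) use stability to approximate full CP without an influence correction, and Theorem 1(a) follows the same principle. Razafindrakoto et al. also obtain tighter bounds for kernel regression by approximating the predictor with influence functions.

Our second step borrows the adjoint correction of Pierce and Giles (2000). The function $\phi$ is a Lagrangian of the kind used by Becker and Rannacher (2001). The vector $v$ is the one Koh and Liang (2017) precompute to evaluate influences quickly. These tools are not new. Our contribution is to recognize the ACP score as such a correction, and to use this in place of both the parameter theorem and Condition 1.

## 6 Conclusion and Future Work

The consistency of ACP follows from stability alone, and its sharp form follows from one further use of the mean value theorem. Like the original theorem, ours concerns scores and convex losses. It does not establish exact finite-sample coverage; Bhattacharyya et al. (2026) obtain coverage guarantees for modified approximations of full CP. Convexity enters our proof only through the bound on $\|\theta_i-\theta_Z\|$. A stability bound for a nonconvex model could therefore take its place.

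## References

- Abad, J.; Bhatt, U.; Weller, A.; and Cherubin, G. 2023. Approximating full conformal prediction at scale via influence functions. *AAAI*. arXiv:2202.01315.
- Becker, R.; and Rannacher, R. 2001. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica* 10.
- Bhattacharyya, A.; Zhang, B.; and Barber, R. F. 2026. Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.
- Bousquet, O.; and Elisseeff, A. 2002. Stability and generalization. *JMLR* 2: 499–526.
- Giordano, R.; Stephenson, W.; Liu, R.; Jordan, M. I.; and Broderick, T. 2019. A Swiss Army infinitesimal jackknife. *AISTATS*. arXiv:1806.00550.
- Koh, P. W.; Ang, K.-S.; Teo, H. H. K.; and Liang, P. 2019. On the accuracy of influence functions for measuring group effects. *NeurIPS*. arXiv:1905.13289.
- Koh, P. W.; and Liang, P. 2017. Understanding black-box predictions via influence functions. *ICML*. arXiv:1703.04730.
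- Lee, K.; and Zhang, Y. 2025. Leave-one-out stable conformal prediction. arXiv:2504.12189.
- Ndiaye, E. 2022. Stable conformal prediction sets. *ICML*. arXiv:2112.10224.
- Pierce, N. A.; and Giles, M. B. 2000. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review* 42(2): 247–264.
- Razafindrakoto, D. L.; Celisse, A.; and Lacaille, J. 2026. Approximate full conformal prediction in an RKHS. arXiv:2601.13102.
- Vovk, V.; Gammerman, A.; and Shafer, G. 2005. *Algorithmic Learning in a Random World*. Springer.
- Wilson, A.; Kasy, M.; and Mackey, L. 2020. Approximate cross-validation: guarantees for model assessment and selection. *AISTATS*. arXiv:2003.00617.

## Appendix A: Proofs

Fix $i$ and put $r=2\kappa G/N$. Since the loss is $K$-Lipschitz, $G\le K$.

### A.1 ACP consistency

**Theorem 1(a), restated.** $|\tilde\alpha_i-\alpha_i|\le4\kappa K^2/N$.

*Proof.* Let $\delta=\theta_i-\theta_Z$. Then

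$$
\frac{\|\delta\|^2}{\kappa}
\le\delta^\top\big(\nabla R(\theta_i)-\nabla R(\theta_Z)\big)
\le\delta^\top\nabla(R-R_i)(\theta_i)
\le\frac{2G}{N}\|\delta\|.
$$

The first inequality holds because convexity and item 2 give $H_\theta\succeq\kappa^{-1}I$ on $\Theta$. The second uses the optimality conditions $\delta^\top\nabla R_i(\theta_i)\le0\le\delta^\top\nabla R(\theta_Z)$. The third uses $R-R_i=(\ell_i-\ell_{N+1})/N$. Thus

$$
\|\theta_i-\theta_Z\|\le r. \tag{3}
$$

Both scores lie within $Gr$ of $\ell_i(\theta_Z)$: for $\alpha_i$ this follows from (3), and for $\tilde\alpha_i$ from (2). Hence $|\tilde\alpha_i-\alpha_i|\le2Gr\le4\kappa K^2/N$. ∎

### A.2 The second-order bound

**Theorem 1(b), restated.** *If $\nabla R(\theta_Z)=\nabla R_i(\theta_i)=0$, then*

$$
|\tilde\alpha_i-\alpha_i|\le(2S+\kappa LG)\,r^2\le4\kappa^2(2+\kappa L)\frac{KM^2}{N}.
$$

*Proof.* By Cauchy–Schwarz, item 4 gives $\|H_\theta-H\|\le L_h\|\theta-\theta_Z\|$ within distance $\Delta$ of $\theta_Z$, and item 3 gives $\|H_\theta-H\|\le2C_h$ everywhere. So $\|H_\theta-H\|\le L\|\theta-\theta_Z\|$ on all of $\Theta$.

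Let $v=H^{-1}\nabla\ell_i(\theta_Z)$, so that $\|v\|\le\kappa G$, and let $\phi=\ell_i-v^\top\nabla R_i$. Stationarity and (2) give

$$
\phi(\theta_i)=\alpha_i,\qquad \phi(\theta_Z)=\tilde\alpha_i.
$$

Since $Hv=\nabla\ell_i(\theta_Z)$,

$$
\nabla\phi(\theta)=\big(\nabla\ell_i(\theta)-\nabla\ell_i(\theta_Z)\big)-(H_\theta-H)v-\tfrac1N\nabla^2(\ell_{N+1}-\ell_i)(\theta)\,v.
$$

By (3), the segment from $\theta_Z$ to $\theta_i$ has length at most $r$. On this segment the three terms have norms at most $Sr$, $Lr\cdot\kappa G$ and $2S\kappa G/N=Sr$. The mean value theorem gives

$$
|\tilde\alpha_i-\alpha_i|\le(2S+\kappa LG)\,r^2=\frac{4\kappa^2G\,(2GS+\kappa LG^2)}{N^2}.
$$

Finally, $G\le K$, and item 3 gives $GS\le NM^2$ and $G^2\le NM^2$. ∎

If $N\ge(2\kappa C_g/\Delta)^2$, then $r\le\Delta$, and the same proof works with $L_h$ in place of $L$.

### A.3 The indirect approximation

*Proof of Corollary 2.* By definition, $\|\tilde\theta_i-\theta_Z\|\le r$ and $\tilde\alpha_i=\ell_i(\theta_Z)+\nabla\ell_i(\theta_Z)^\top(\tilde\theta_i-\theta_Z)$. Taylor's theorem gives

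$$
|\ell_i(\tilde\theta_i)-\tilde\alpha_i|\le\frac{Sr^2}{2}=\frac{2\kappa^2G^2S}{N^2}\le\frac{2\kappa^2KM^2}{N}.
$$

Adding the bound of Theorem 1 completes the proof. ∎
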